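\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Data Shapley Values and Interactions beyond KNN: From $\cO(2^n)$ to Near-Linear Time for Analytic Models of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Shapley beyond KNN}
\institute{}
\maketitle

\begin{abstract}
Shapley values and interactions measure what training points contribute to a model, but their definition asks for $2^n$ retrainings. Fast exact algorithms have been tied to nearest-neighbor models, which therefore serve as surrogates for the model of interest. We introduce ``STI-ERM'', a deterministic algorithm that needs neither a surrogate nor any retraining. It covers $L_2$-regularized empirical risk minimization with convex analytic losses, including logistic, softmax and ridge regression. For $n$ training points and $t$ test points of bounded norm, a fixed number $d$ of parameters and a fixed regularization strength, it computes $b$ bits of all Shapley values in time $(n+t)(b+\log n)^{\cO(d)}$. Any interaction of fixed order then costs $(b+\log n)^{\cO(d)}$. The algorithm rests on an exact identity: the test score of every such model is a mixture of logarithms of sums over the training points. We also prove that an exponent linear in $d$ is necessary under the Exponential Time Hypothesis, and that the problem becomes \#P-hard without the assumption on dimension, on analyticity or on conditioning.
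\end{abstract}

\section{Introduction}
Data valuation divides the test score of a model among its training points. The Shapley value does so by averaging the effect of a point over all subsets of the other points \cite{ghorbani,jia-towards}. Interaction indices \cite{grabisch,sti} extend this average to groups, and show which points are redundant or complementary. Taken literally, both definitions require one trained model per subset.

\subsubsection{Exact vs.\ estimated values}
For general models the values are estimated by sampling subsets and retraining \cite{ghorbani,jia-towards}. The guarantees cost a power of the inverse error, so $b$ correct bits take time exponential in $b$. Recent work still samples even for ridge regression on low-dimensional features \cite{shin}. Explicit expressions are known for the distributional Shapley value of some models \cite{kwon} and for the asymptotic leading term of smooth utilities \cite{tamine}. Neither is the Shapley value of the given dataset.

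\subsubsection{KNN-based algorithms}
Jia et al.\ \cite{jia-knn} compute the exact values of a K-Nearest-Neighbor (KNN) model in $\cO(tn\log n)$ time. The STI-KNN algorithm of Belaid et al.\ \cite{belaid}, our starting point, gives all pair interactions in $\cO(tn^2)$. Later algorithms treat weighted votes \cite{wang}, Banzhaf values \cite{zhang} and weighted regression \cite{lyu}. They all use an explicit formula for the prediction of a subset. Logistic regression has no such formula: its parameters are the solution of a nonlinear system that changes with the subset. Wang et al.\ \cite{wang} ask whether other learning algorithms admit polynomial-time exact Data Shapley.

\subsubsection{Contribution}
We answer this question for a large class of models.
\begin{itemize}
\item We prove an exact formula for the valuation function from which the training step has disappeared (Theorem~\ref{thm:rep}).
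\item We derive \textbf{STI-ERM}, which computes Shapley values and interactions of every order (Theorem~\ref{thm:alg}). For fixed dimension and conditioning, its time is near-linear in $n+t$ and polynomial in the number of bits. To our knowledge, no algorithm polynomial in $n$ and $b$ was known for logistic regression, even with two parameters.
\item We prove lower bounds showing that the assumptions cannot be dropped and that the exponent has the right order (Theorem~\ref{thm:hard}).
\end{itemize}

We borrow three tools. The first is the residue formula of Roos \cite{roos,aizenberg}. The second is a Laplace integral that turns a function of a sum into a product. Lyu and Peng \cite{lyu}, the closest work to ours, use it to reach any precision for weighted KNN regression. The third is quadrature of Owen's integral \cite{owen}, used for product games in \cite{quadrashap} and for trees in \cite{treeshap}. The new step is to find one residue kernel that serves all $2^n$ training problems at once. It reduces an implicitly trained model to a few product games.

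\section{Setting and Notation}

\subsection{Valuation function of a trained model}
$N=\{1,\dots,n\}$ indexes the training points, $t$ is the size of the test set, and $s=|S|$ for $S\subseteq N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The product $x\cdot y=\sum_kx_ky_k$ has no complex conjugation. The imaginary unit is $\ii$.

Let $\ell_i$ be the loss of point $i$ and let $0<\lambda\le1$. Empirical risk minimization (ERM) trains on $S\ne\emptyset$ by solving
\begin{equation}\label{eq:erm}
\psi_S=\arg\min_{\psi\in\mathbb R^d}\ \frac1s\sum_{i\in S}\ell_i(\psi)+\frac\lambda2|\psi|^2 .
\end{equation}
Its optimality condition is a sum over the points of $S$. The following definition keeps only this structure, after rescaling the parameters into the unit ball.

\begin{definition}\label{def:reg}
Let $\kappa\ge2$ be an integer and $\Omega=\{z\in\mathbb C^d:|\Re z|<2,\ |\Im z|<2/\kappa\}$. Let $g_0,\dots,g_n:\Omega\to\mathbb C^d$ and the test score $f:\Omega\to\mathbb C$ be holomorphic, and real at real points. Put $F_S=g_0+\sum_{i\in S}g_i$. The model is \emph{$\kappa$-regular} if:
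\begin{description}
\item[(R1)] $|g_i|\le1$ and $|f|\le1$ on $\Omega$.
\item[(R2)] For each $S\ne\emptyset$ there is $\mu_S\ge s/\kappa$ such that $|F_S(0)|\le\mu_S/2$ and $e\cdot F_S'(\theta)e\ge\mu_S|e|^2$ for all $e,\theta\in\mathbb R^d$ with $|\theta|\le1$.
\item[(R3)] Each $g_i$ can be evaluated to $m$ bits in time $(d\kappa m)^{\cO(1)}$, and $f$ in time $t(d\kappa m)^{\cO(1)}$.
\end{description}
\end{definition}
The number $\kappa$ plays the role of a condition number. By (R2), for real $|\theta|\le1$,
\begin{equation}\label{eq:coercive}
\theta\cdot F_S(\theta)\ge\mu_S\bigl(|\theta|^2-|\theta|/2\bigr).
\end{equation}
So $F_S$ has a zero $\theta_S$ in the real unit ball, by Brouwer's theorem. It is unique by (R2), and $|\theta_S|\le1/2$. The valuation function is
\begin{equation}
v(S)=f(\theta_S),\qquad v(\emptyset)=0 .
\end{equation}

\subsubsection{Example}
Logistic regression has $\ell_i(\psi)=\log(1+e^{-y_ix_i\cdot\psi})$, with $y_i=\pm1$ and all features of norm at most $1$. As in \cite{belaid,jia-knn}, we score a model by the likelihood it gives to the correct test label. Write $\psi=\Lambda\theta$ with $\Lambda=2/\lambda$, and set
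\[
g_0=0,\qquad g_i(\theta)=\frac{\nabla\ell_i(\Lambda\theta)+2\theta}{7},\qquad
f(\theta)=\frac1t\sum_{(x,y)\text{ test}}\frac1{1+e^{-yx\cdot\Lambda\theta}} .
\]
This model is $\kappa$-regular with $\kappa=\lceil4/\lambda\rceil$.
\begin{proof}
On $\Omega$ each exponent $\zeta$ has $|\Im\zeta|\le1$, hence $|1+e^\zeta|\ge1$. Thus $|\nabla\ell_i|\le1$ and $|f|\le1$. Since $|\theta|<3$, (R1) follows. Convexity gives (R2) with $\mu_S=2s/7$, and (R3) is clear from the formulas.
\qed\end{proof}
Appendix~\ref{app:models} treats softmax regression, ridge regression and other models.

\subsection{Shapley values and interactions $\cO(2^n)$}
For $\emptyset\ne I\subseteq N$, let $\Delta_Iv(S)=\sum_{J\subseteq I}(-1)^{|I|-|J|}v(S\cup J)$. The Shapley--Taylor interaction (STI) of order $|I|$ \cite{sti} is
\begin{equation}
\phi_I(v)=\frac{|I|}{n}\sum_{S\subseteq N\setminus I}\binom{n-1}{s}^{-1}\Delta_Iv(S).
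\end{equation}
For $I=\{i\}$ it is the Shapley value $\phi_i$. For $|I|=2$ it is the pair interaction of \cite{belaid}.

\subsubsection{Integral form}
The Beta integral gives Owen's form
\begin{equation}\label{eq:owen}
\phi_I(v)=\int_0^1|I|(1-p)^{|I|-1}\sum_{S\subseteq N\setminus I}p^s(1-p)^{n-|I|-s}\,\Delta_Iv(S)\,dp .
\end{equation}
In particular the weights sum to one, so for any two games
\begin{equation}\label{eq:stable}
|\phi_I(v)-\phi_I(\tilde v)|\le2^{|I|}\max_S|v(S)-\tilde v(S)| .
\end{equation}

\subsubsection{Product games}
For a game $S\mapsto\prod_{i\in S}\beta_i$ with $\beta\in\mathbb C^n$, Eq.~\eqref{eq:owen} becomes $\int_0^1T_I(\beta,p)\,dp$, where
\begin{equation}\label{eq:T}
T_I(\beta,p)=|I|(1-p)^{|I|-1}\prod_{i\in I}(\beta_i-1)\prod_{j\in N\setminus I}(1-p+p\beta_j).
\end{equation}

\subsubsection{Precision}
The values of logistic regression need not be rational. Even for weighted averages, the exact fractions can be exponentially long \cite{lyu}. We therefore use the standard notion of computing a real number: given $b$, return it within $2^{-b}$ in time polynomial in $b$. Time counts bit operations on a random-access machine, and our error bounds include rounding.

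\section{Method: STI-ERM}

The idea is visible for $d=1$, where the residue theorem gives
\[
f(\theta_S)=\frac1{2\pi\ii}\oint f(z)\,\frac{F_S'(z)}{F_S(z)}\,dz .
\]
On the right, $S$ enters only through two sums over its points. For $d>1$, the Jacobian becomes a determinant and the vector $F_S(z)$ must be replaced by a scalar that never vanishes. We integrate over a thin ellipsoid around the real unit ball, on which all the fields $F_S$ point outwards.

Fix the constants
\[
r=\frac1{16\kappa^3},\qquad\rho=\frac1{16d\kappa^2},\qquad K=17\kappa^3 .
\]
Let $\omega=((\xi,\eta),\alpha,P)$ have three independent uniform components: a point $(\xi,\eta)$ of the unit sphere of $\mathbb R^d\times\mathbb R^d$, an angle $\alpha\in[0,2\pi]$, and one of the $2^dd!$ signed permutation matrices $P$. Put $z=\xi+\ii r\eta$, $w=\xi-\ii\eta/r$ and $\langle P,J\rangle=\sum_{k,l}P_{kl}J_{kl}$. Define
\begin{align}
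a_i(\omega)&=w\cdot g_i(z)-\rho e^{\ii\alpha}\langle P,g_i'(z)\rangle,\qquad 0\le i\le n,\label{eq:a}\\
W(\omega)&=-\frac{d}{\rho^d}\Bigl(\frac{r+1/r}{2}\Bigr)^{d-1}\Bigl(r\,\xi\cdot\xi+\frac{\eta\cdot\eta}{r}\Bigr)e^{-\ii d\alpha}\det(P)\,f(z).\label{eq:W}
\end{align}
Each $a_i$ depends on $g_i$ alone, and $W$ depends on the test score alone.

\begin{theorem}[Valuation without training]\label{thm:rep}
Consider a $\kappa$-regular model and $S\ne\emptyset$, and let $a_S=a_0+\sum_{i\in S}a_i$. For every $\omega$ we have $|a_i|\le K$ and $\Re a_S\ge s/(8\kappa)$. With the principal logarithm,
\begin{equation}\label{eq:rep}
v(S)=\E_\omega\Bigl[W(\omega)\,\log\Bigl(a_0(\omega)+\sum_{i\in S}a_i(\omega)\Bigr)\Bigr].
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:rep}.

\subsection{Algorithm}
\begin{algorithm}[H]
\caption{STI-ERM for the Shapley values and interactions of a regular model.}\label{alg}
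\textbf{Input:} a $\kappa$-regular model, a number of bits $b$, a maximal order $q$.\\
\textbf{Output:} a function \textbf{Query}$(I)$ for the sets $I$ with $1\le|I|\le q$.
\begin{algorithmic}[1]
\STATE Compute the nodes $(\omega_m,\tau_m)$ and weights $\nu_m$ of Lemma~\ref{lem:rank}
\STATE Compute the nodes $p_l$ and weights $\sigma_l$ of Lemma~\ref{lem:owen}
\FOR{each $m$}
\STATE $\gamma_m\gets-\nu_mW(\omega_m)\,e^{-\tau_ma_0(\omega_m)}$
\STATE $\beta_{m,i}\gets e^{-\tau_ma_i(\omega_m)}$ for $i=1,\dots,n$
\STATE For each $l$, build a balanced binary tree with leaves $1-p_l+p_l\beta_{m,j}$, $j\in N$, in which each inner node stores the product of its children
\ENDFOR
\STATE \textbf{Query}$(I)$: return $\Re\sum_m\gamma_m\bigl(\sum_l\sigma_lT_I(\beta_m,p_l)-(-1)^{|I|}|I|/n\bigr)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Explaining the STI-ERM algorithm}
Line 1 discretizes Eq.~\eqref{eq:rep}, after the logarithm has been written as an integral of exponentials. The nodes do not depend on the data.\newline
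Lines 4 and 5 compute the resulting product games. For all nonempty $S$,
\begin{equation}\label{eq:rank}
\Bigl|v(S)-\sum_m\gamma_m\prod_{i\in S}\beta_{m,i}\Bigr|\le2^{-b-q-2}.
\end{equation}
Lines 2 and 6 prepare the integral of Eq.~\eqref{eq:T}. The set $N\setminus I$ is a union of at most $q+1$ intervals, so the product over it is read from $\cO(q\log n)$ tree nodes.\newline
Line 8 adds up the indices of the product games. Its last term restores $v(\emptyset)=0$.

\begin{theorem}[Main result]\label{thm:alg}
Consider a $\kappa$-regular model with $d$ parameters, and let $B=b+q+d+\log n$. Algorithm~\ref{alg} is deterministic, and its lines 1--7 take time
\[
(n+t)\,(\kappa B)^{\cO(d)} .
\]
Afterwards, for any $I$ with $1\le|I|\le q$, \textbf{Query}$(I)$ returns $\phi_I(v)$ within $2^{-b}$ in time $(\kappa B)^{\cO(d)}$.
\end{theorem}
The proof is in Appendices~\ref{app:rank} and~\ref{app:owen}.

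\subsection{Analysis of the Data Interactions}

\subsubsection{Complexity}
Fix $d$ and $\kappa$, and let $\tilde\cO$ hide powers of $b+\log n$. All Shapley values cost $\tilde\cO(n+t)$. The whole pair-interaction matrix costs $\tilde\cO(n^2+t)$, and all interactions of a fixed order $q$ cost $\tilde\cO(n^q+t)$. Up to the hidden factors, these are the sizes of the input and output. The test set is used only in line 4, so $t$ is added to the cost, whereas it multiplies the cost of STI-KNN. A single interaction takes polynomial time even when its order grows with $n$.

\subsubsection{The interaction matrix has low numerical rank}
Off the diagonal, $(\phi_{ij})$ is entrywise within $2^{-b}$ of a matrix of rank $(\kappa B)^{\cO(d)}$.
\begin{proof}
Take line 8 in exact arithmetic. After an arbitrarily small change of the $p_l$, no leaf is zero. Then $T_{\{i,j\}}(\beta_m,p_l)=c\,u_iu_j$, where $u_i=(\beta_{m,i}-1)/(1-p_l+p_l\beta_{m,i})$ and $c$ does not depend on $i,j$. The real part of each term has rank at most two.
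\qed\end{proof}

\subsubsection{Similar indices}
Eq.~\eqref{eq:rank} approximates the game itself, so other indices only change the weight on $p$. For the Shapley interaction index \cite{grabisch}, replace $|I|(1-p)^{|I|-1}$ by $1$, and replace $|I|/n$ in line 8 by $1/(n-|I|+1)$. For the Banzhaf index, use the single node $p=1/2$ with weight $1$, and replace $|I|/n$ by $2^{|I|-n}$.

\section{Discussion: The Limits of Fast Valuation}
Theorem~\ref{thm:alg} assumes analyticity, is polynomial in $\kappa$, and has $d$ in the exponent. Each restriction is inherent in the problem. Recall that the Exponential Time Hypothesis (ETH) says that 3-SAT needs time exponential in the number of variables \cite{ipz}. Hardness is under polynomial-time Turing reductions.

\begin{theorem}\label{thm:hard}
Train by Eq.~\eqref{eq:erm} on rational data with $|x_i|\le1$, and use one test point. Consider the task of computing $\phi_1(v)$ within $2^{-b}$, with $b$ given in unary.
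\begin{enumerate}
\item[(a)] For ridge regression with $\lambda=1$, scored by the negative squared error, the task is \#P-hard when $d$ is part of the input. Under ETH there is $c>0$ such that, for every large enough fixed $d$, it cannot be solved in time $\cO(2^{cn}b^{cd})$.
\item[(b)] For $d=1$, it is \#P-hard for the support vector machine with $1/2\le\lambda\le1$, scored by the negative hinge loss. It is also \#P-hard for logistic regression with $d=\lambda=1$, scored by accuracy.
\item[(c)] For $d=\lambda=1$, it is \#P-hard for logistic regression scored by likelihood, if the test point may have norm $2^{\cO(n)}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:hard}. Parts (b) and (c) adapt the subset-sum arguments known for weighted voting \cite{deng} and for the absolute loss \cite{lyu}.

\paragraph{The exponent is linear in the dimension.}
The instances of part (a) have $\kappa=\cO(1)$. Under ETH, the factor $b^{\cO(d)}$ thus cannot become $b^{o(d)}$, even at the price of a factor $2^{o(n)}$. In unbounded dimension, an algorithm polynomial in $b$ and $d$ must be exponential in $n$.

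\paragraph{The choice of loss and score matters.}
With one feature, the logistic loss and the likelihood score give near-linear time. By part (b), the problem is \#P-hard for the support vector machine, and also for the accuracy score.

\paragraph{Conditioning matters.}
The instances of part (c) are $\kappa$-regular with $\log\kappa=\cO(n)$. Replacing $\kappa$ by $\log\kappa$ in Theorem~\ref{thm:alg} would solve every \#P problem in polynomial time.

\section{Conclusions and Future Work}
Fast Shapley computation does not require a nearest-neighbor model. In fixed dimension, well-conditioned analytic ERM has Shapley values that can be computed to any precision in near-linear time, and interactions that can be read off in polylogarithmic time.

These are complexity results, and we report no experiments. Our constants are large, and the algorithm as stated is not meant for models with many parameters. Theorem~\ref{thm:hard} concerns high precision in the worst case. It leaves room for practical versions of Eq.~\eqref{eq:rep}, with contours adapted to the data or with sparse grids at moderate precision.

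\newpage
\appendix
\section{Lemmas and Proofs of Theorems~\ref{thm:rep} and~\ref{thm:alg}}
The argument has three stages, one per subsection:
\begin{center}
\begin{tabular}{ll}
Appendix~\ref{app:rep}: & Lemma~\ref{lem:out} $\to$ Lemma~\ref{lem:sphere} $\to$ Theorem~\ref{thm:rep}\\
Appendix~\ref{app:rank}: & Theorem~\ref{thm:rep} and Lemma~\ref{lem:quad} $\to$ Lemma~\ref{lem:rank}\\
Appendix~\ref{app:owen}: & Lemmas~\ref{lem:quad} and~\ref{lem:rank} $\to$ Lemma~\ref{lem:owen} $\to$ Theorem~\ref{thm:alg}
\end{tabular}
\end{center}

\subsubsection{Notation and basic estimates}
We write $\poly$ for $(\kappa B)^{\cO(1)}$. Let $\Omega_0=\{|\Re z|\le3/2,\ |\Im z|\le1/\kappa\}$. The open ball of radius $1/\kappa$ around any point of $\Omega_0$ lies in $\Omega$. Cauchy's estimates and $s+1\le2s$ give, on $\Omega_0$ and for $S\neq\emptyset$,
\begin{equation}\label{eq:cauchy}
\|g_i'\|\le\kappa,\qquad\|g_i''\|\le4\kappa^2,\qquad\|F_S'\|\le2s\kappa,\qquad\|F_S''\|\le8s\kappa^2 .
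\end{equation}
Let $D=\{\xi+\ii r\eta:|\xi|^2+|\eta|^2<1\}$. This ellipsoid is convex, its closure lies in $\Omega_0$, and it contains every $\theta_S$.

\subsection{Proof of the exact formula}\label{app:rep}

\begin{lemma}[One contour for all subsets]\label{lem:out}
For every $S\ne\emptyset$, the point $\theta_S$ is the only zero of $F_S$ in $\overline D$, and it is simple. On $\partial D$,
\[
\Re\bigl(w\cdot F_S(z)\bigr)\ge\frac{s}{4\kappa}.
\]
\end{lemma}
\begin{proof}
Let $z=\xi+\ii r\eta\in\overline D$. The matrix $F_S'(\xi)$ is real, so (R2) gives $\Re(\bar e\cdot F_S'(\xi)e)\ge\mu_S|e|^2$ for complex $e$ as well. By Eq.~\eqref{eq:cauchy}, $\|F_S'(z)-F_S'(\xi)\|\le8s\kappa^2r=s/(2\kappa)$. Hence
\[
\Re\bigl(\bar e\cdot F_S'(z)e\bigr)\ge\frac{s}{2\kappa}|e|^2\qquad\text{on }\overline D,
\]
and $F_S'$ is invertible there. Take $e=z-\theta_S\ne0$ and integrate along the segment from $\theta_S$ to $z$. This gives $\Re(\bar e\cdot F_S(z))>0$, so $z$ is not a zero.

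Now let $z\in\partial D$. Taylor's formula gives $F_S(z)=F_S(\xi)+\ii rF_S'(\xi)\eta+E$ with $|E|\le4s\kappa^2r^2$. Using $|w|\le1/r$, Eq.~\eqref{eq:coercive} and (R2),
\begin{align*}
\Re\bigl(w\cdot F_S(z)\bigr)&=\xi\cdot F_S(\xi)+\eta\cdot F_S'(\xi)\eta+\Re(w\cdot E)\\
&\ge\mu_S\bigl(|\xi|^2+|\eta|^2-|\xi|/2\bigr)-4s\kappa^2r\ \ge\ \frac{s}{2\kappa}-\frac{s}{4\kappa}.
\end{align*}
\qed\end{proof}

We use the following result \cite{roos,aizenberg}, a form of the Cauchy--Fantappi\`e formula.

\paragraph{Roos's formula.}
Let $D\subset\mathbb C^d$ be a bounded domain with smooth boundary. Let $F:\overline D\to\mathbb C^d$ and $f:\overline D\to\mathbb C$ be holomorphic in a neighborhood of $\overline D$. Let $w:\partial D\to\mathbb C^d$ be a $C^1$ map with $w\cdot F\ne0$ on $\partial D$. Then, counting zeros with multiplicity,
\begin{equation}\label{eq:roos}
\sum_{\theta\in D:\,F(\theta)=0}f(\theta)=c_d\int_{\partial D}\frac{f\,\det F'}{(w\cdot F)^d}\;\Theta,
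\end{equation}
where
\[
\Theta=\sum_{k=1}^d(-1)^{k-1}w_k\Bigl(\bigwedge_{l\ne k}dw_l\Bigr)\wedge dz_1\wedge\dots\wedge dz_d .
\]
The constant is $c_d=\pm(d-1)!/(2\pi\ii)^d$, with a sign fixed by the orientation convention.

\begin{lemma}[The score as an average over the sphere]\label{lem:sphere}
For every $S\ne\emptyset$,
\[
f(\theta_S)=\Bigl(\frac{r+1/r}{2}\Bigr)^{d-1}\E_{\xi,\eta}\Bigl[r|w|^2\,f(z)\,\frac{\det F_S'(z)}{(w\cdot F_S(z))^d}\Bigr].
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:out}, Eq.~\eqref{eq:roos} applies to $F_S$ and its left side is $f(\theta_S)$. We express $\Theta$ in the coordinates $(\xi,\eta)$, for an arbitrary $r>0$. Consider the complex vector field
\[
Y=(Y_\xi,Y_\eta)=\frac{(rw,\ \ii w)}{r+1/r}.
\]
It satisfies $dw_k(Y)=w_k$ and $dz_k(Y)=0$. So $\Theta$ is the contraction with $Y$ of $dw_1\wedge\dots\wedge dw_d\wedge dz_1\wedge\dots\wedge dz_d$. Since $dw_k\wedge dz_k=\ii(r+1/r)\,d\xi_k\wedge d\eta_k$, this last form is $(r+1/r)^d$ times the volume form, up to a factor that depends only on $d$.

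On the unit sphere, the contraction of the volume form with $Y$ is the surface measure times the normal component of $Y$. That component is
\[
\xi\cdot Y_\xi+\eta\cdot Y_\eta=\frac{w\cdot(r\xi+\ii\eta)}{r+1/r}=\frac{r|w|^2}{r+1/r}.
\]
The right side of Eq.~\eqref{eq:roos} therefore equals
\[
C_d\,(r+1/r)^{d-1}\,\E_{\xi,\eta}\bigl[r|w|^2f\det F'/(w\cdot F)^d\bigr],
\]
with $C_d$ depending only on $d$. To find $C_d$, take $r=1$, $F(z)=z$ and $f=1$. Then $w=\bar z$ and the expectation is $1$, so $C_d=2^{1-d}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:rep}]
For any matrix $J$ we have $|\langle P,J\rangle|\le d\|J\|$. Hence $|a_i|\le1/r+\rho d\kappa\le K$. Put $c=w\cdot F_S(z)$ and $h=\langle P,F_S'(z)\rangle$, so that $a_S=c-\rho e^{\ii\alpha}h$. Lemma~\ref{lem:out} gives $\Re c\ge s/(4\kappa)$, and Eq.~\eqref{eq:cauchy} gives $\rho|h|\le s/(8\kappa)$. Thus $\Re a_S\ge s/(8\kappa)$.

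For independent uniform signs $\epsilon_k$, the polarization identity reads
\[
\E\Bigl[\epsilon_1\cdots\epsilon_d\Bigl(\sum_k\epsilon_ky_k\Bigr)^d\Bigr]=d!\,y_1\cdots y_d .
\]
Apply it to $y_k=J_{k,\pi(k)}$, multiply by the sign of $\pi$, and average over the permutations $\pi$. This gives $\det J=\E_P[\det(P)\langle P,J\rangle^d]$, and therefore
\[
\det F_S'(z)/c^d=\E_P\bigl[\det(P)\,(h/c)^d\bigr].
\]
For $|\zeta|\le\rho$, the number $c-\zeta h$ has positive real part. So $\log(c-\zeta h)$ is holomorphic near this disc, and its $d$-th Taylor coefficient is $-(h/c)^d/d$. Cauchy's formula gives
\[
(h/c)^d=-d\rho^{-d}\,\E_\alpha\bigl[e^{-\ii d\alpha}\log a_S\bigr].
\]
Insert the last two identities into Lemma~\ref{lem:sphere}, and note that $r|w|^2=r\,\xi\cdot\xi+\eta\cdot\eta/r$.
\qed\end{proof}

\subsection{Proof of the reduction to product games}\label{app:rank}
The next lemma is standard. We include its proof to make the dependence on all parameters explicit.

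\begin{lemma}[Quadrature]\label{lem:quad}
Let $G$ be continuous on a box $Q\subset\mathbb R^j$ with sides at most $A$. Suppose that, whenever all coordinates but one are fixed in $Q$, $G$ extends holomorphically in the remaining one to the strip $|\Im x|<\delta$, with $|G|\le M$. Cut each side into $\lceil2A/\delta\rceil$ equal pieces, and use the $k$-point Gauss--Legendre rule on each piece. The product rule has error at most $3j\,\mathrm{vol}(Q)\,M\,16^{-k}$.
\end{lemma}
\begin{proof}
A piece has half-length at most $\delta/4$. By Cauchy's estimates, the Taylor polynomial of degree $2k-1$ at its midpoint approximates $G$ on it within $\frac43M16^{-k}$. The rule is exact for this polynomial, and its weights are positive and sum to the length of the piece. So the error is at most $3M16^{-k}$ per unit length. Replace the $j$ integrals by their rules one at a time.
\qed\end{proof}

From now on, let $\delta=1/(4K^2)$ and $\Sigma=\{c\in\mathbb C:|c|\le2K^2\Re c\}$. A nonzero $c\in\Sigma$ has $|\arg c|\le\pi/2-2\delta$. Hence
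\begin{equation}\label{eq:sector}
\Re(c\,e^x)\ge0\qquad\text{for }c\in\Sigma\text{ and }|\Im x|\le\delta .
\end{equation}
For $S\ne\emptyset$, Theorem~\ref{thm:rep} gives $\Re a_S\ge s/K$ and $|a_S|\le2sK$. So $a_S\in\Sigma$.

\begin{lemma}[Few product games]\label{lem:rank}
There are $(\kappa B)^{\cO(d)}$ explicit nodes $(\omega_m,\tau_m)$ and weights $\nu_m$, independent of the data, for which lines 4 and 5 of Algorithm~\ref{alg} satisfy Eq.~\eqref{eq:rank} for all $S\ne\emptyset$. Moreover, $0<\tau_m\le\poly$ and $\sum_m|\gamma_m|\le2^{\poly}$.
\end{lemma}
\begin{proof}
Let $\varepsilon=2^{-b-q-2}$. Frullani's integral states that
\[
\log a=\int_0^\infty(e^{-\tau}-e^{-\tau a})\,\frac{d\tau}{\tau}\qquad(\Re a>0).
\]
Take $a=a_S$ and $L\ge1$. The range $\tau<e^{-L}$ contributes at most $|a_S-1|e^{-L}\le3nKe^{-L}$. The range $\tau>KL$ contributes at most $2e^{-L}$, because $\Re a_S\ge1/K$.

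By Eq.~\eqref{eq:W}, $|W|\le(d\kappa)^{\cO(d)}$. Also $\E W=0$, because of the factor $e^{-\ii d\alpha}$, so the term $e^{-\tau}$ drops out of Eq.~\eqref{eq:rep}. With $\tau=e^x$ and a suitable $L\le\poly$, we obtain
\begin{equation}\label{eq:trunc}
\Bigl|v(S)+\int_{-L}^{\log(KL)}\E_\omega\bigl[W\exp(-e^xa_S)\bigr]dx\Bigr|\le\varepsilon/2 .
\end{equation}

Parametrize the sphere by its $2d-1$ hyperspherical angles. For each $P$, Eq.~\eqref{eq:trunc} then contains an integral over a box of dimension $2d+1$, in these angles, $\alpha$ and $x$. Its integrand is $W\exp(-e^xa_S)$ times the density of $\omega$, which is a constant times a product of powers of sines. We check the hypothesis of Lemma~\ref{lem:quad} in two cases.
\begin{enumerate}
\item \emph{The complex coordinate is $x$.} Eq.~\eqref{eq:sector} gives $|\exp(-e^xa_S)|\le1$.
\item \emph{The complex coordinate is an angle.} We compare with the point at which this angle is replaced by its real part. As a function of one hyperspherical angle $\vartheta$, the point $(\xi,\eta)$ is $A_0+A_1\cos\vartheta+A_2\sin\vartheta$, with $A_1,A_2$ real, orthogonal and of norm at most $1$. So it moves by at most $2\delta$. Then $z$ moves by at most $4\delta$ and stays in $\Omega_0$, and $w$ moves by at most $4\delta/r$. If the angle is $\alpha$, only $e^{\ii\alpha}$ moves in Eq.~\eqref{eq:a}, by at most $2\delta$. In both situations, Eqs.~\eqref{eq:a} and~\eqref{eq:cauchy} show that each $a_i$ moves by at most
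\[
\frac{4\delta}{r}+\frac{4\kappa\delta}{r}+\delta\le100\kappa^4\delta\le\frac1{16\kappa}.
\]
So $a_S$ moves by at most $s/(8\kappa)$, and its real part stays nonnegative. Again $|\exp(-e^xa_S)|\le1$.
\end{enumerate}
In both cases $W$ and the density are holomorphic and bounded by $(d\kappa)^{\cO(d)}$. Lemma~\ref{lem:quad} thus gives a total error of at most $\varepsilon/2$ with $\poly$ nodes per coordinate. The rule is the same for every $S$, and it has $2^dd!\,\poly^{2d+1}=(\kappa B)^{\cO(d)}$ nodes.

Let $\nu_m$ be the quadrature weight times the density, and let $\tau_m=e^{x_m}\le KL$. Since $e^{-\tau a_S}=e^{-\tau a_0}\prod_{i\in S}e^{-\tau a_i}$, Eq.~\eqref{eq:rank} follows. The bound on $\sum_m|\gamma_m|$ follows from the bounds on $W$ and the density, and from $|\tau_ma_0|\le K^2L$.
\qed\end{proof}

\subsection{Proof of the near-linear running time}\label{app:owen}
The polynomial $T_I(\beta_m,p)$ has degree up to $n-1$ in $p$. An exact rule would need about $n/2$ nodes and lead to quadratic time. The next lemma avoids this.

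\begin{lemma}[Few nodes for Owen's integral]\label{lem:owen}
There are $\poly$ explicit nodes $p_l\in(0,1)$ and weights $\sigma_l$ such that, for all $I$ with $1\le|I|\le q$,
\[
\sum_m|\gamma_m|\,\Bigl|\int_0^1T_I(\beta_m,p)\,dp-\sum_l\sigma_lT_I(\beta_m,p_l)\Bigr|\le2^{-b-2}.
\]
In each tree of Algorithm~\ref{alg}, the product of the numbers $\max(1,|\mathrm{leaf}|)$ is at most $2^{\poly}$.
\end{lemma}
\begin{proof}
Fix $m$ and drop it from the notation. Substitute $p=e^x/(1+e^x)$, so that $dp=p(1-p)\,dx$, and let $|\Im x|\le\delta$. Then $\Re e^x>0$, so $|p|\le1$ and $|1-p|\le1$. We bound the factor
\[
1-p+p\beta_j=\frac{1+\beta_je^x}{1+e^x}
\]
in two cases.
\begin{enumerate}
\item \emph{$\Re a_j\ge1/(2K)$.} Then $c=\tau a_j\in\Sigma$ and $|\beta_j|=e^{-\Re c}\le1$. From $1-\beta_j=c\int_0^1e^{-uc}\,du$ we get
\[
|1-\beta_j|\le\frac{|c|}{\Re c}\,(1-|\beta_j|)\le2K^2\Re(1-\beta_j).
\]
So $1-\beta_j\in\Sigma$. By Eq.~\eqref{eq:sector},
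\[
|1+e^x|^2-|1+\beta_je^x|^2=2\Re\bigl((1-\beta_j)e^x\bigr)+(1-|\beta_j|^2)|e^x|^2\ge0 .
\]
The factor has modulus at most $1$.
\item \emph{$\Re a_j<1/(2K)$.} Let $X$ be the set of these points. If it is nonempty, Theorem~\ref{thm:rep} gives $|X|/K\le\Re a_X\le K+|X|/(2K)$. Hence $|X|\le2K^2$. Each of these factors has modulus at most $1+e^{\tau K}\le2^{\poly}$.
\end{enumerate}
This proves the claim about the trees.

The at most $q$ factors $\beta_i-1$ are also bounded by $1+e^{\tau K}$. So $|T_I|\le M$ on the strip, for some $M\le2^{\poly}$ that does not depend on $m$, $I$ or the data. For real $x$ we have $p(1-p)\le e^{-|x|}$, so restricting the integral to $|x|\le L'$ costs at most $2Me^{-L'}$. Apply Lemma~\ref{lem:quad} on $[-L',L']$. Since $\sum_m|\gamma_m|\le2^{\poly}$, both $L'$ and $k$ can be taken at most $\poly$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
\emph{Error in exact arithmetic.} Let
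\[
\tilde v(S)=\sum_m\gamma_m\Bigl(\prod_{i\in S}\beta_{m,i}-\mathbf 1_{[S=\emptyset]}\Bigr).
\]
Then $\tilde v(\emptyset)=0$, so Lemma~\ref{lem:rank} and Eq.~\eqref{eq:stable} give $|\phi_I(v)-\phi_I(\tilde v)|\le2^{-b-2}$. The game $\mathbf 1_{[S=\emptyset]}$ has index $(-1)^{|I|}|I|/n$. By Eq.~\eqref{eq:T} and Lemma~\ref{lem:owen}, the sum in line 8 is within $2^{-b-2}$ of $\phi_I(\tilde v)$. Taking its real part does not increase the distance to the real number $\phi_I(v)$.

\emph{Rounding.} Use fixed-point arithmetic, with error at most $\varepsilon'$ in each input number and each operation. By induction, a product of $j$ leaves has error at most
\[
\bigl((1+\varepsilon')^{2j-1}-1\bigr)\prod\max(1,|\mathrm{leaf}|).
\]
For $\varepsilon'\le1/n$, Lemma~\ref{lem:owen} bounds this by $n\varepsilon'2^{\poly}$. Line 8 adds at most $2^{\poly}$ terms. Each is a product of $\poly$ stored numbers of modulus at most $2^{\poly}$. Since $\log n\le B$, words of $\poly$ bits keep the total rounding error below $2^{-b-2}$.

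\emph{Time.} Gauss--Legendre nodes, their weights and the elementary functions used here can be computed in time polynomial in their parameters and the precision. By (R3), the same holds for $g_i$, and for $f$ with an extra factor $t$. The Jacobian $g_i'$ is obtained from difference quotients, whose error is controlled by Eq.~\eqref{eq:cauchy}. So each $m$ costs $(n+t)\,\poly$ in lines 4--6 and $\poly$ in a query. There are $(\kappa B)^{\cO(d)}$ values of $m$.
\qed\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{A game that counts satisfying assignments}
We start from the textbook reduction to subset sum. Take a 3-CNF formula with $n_1$ variables and $n_2\ge1$ clauses. Introduce a $0/1$ unknown for each literal, and three further unknowns $e_0,e_1,e_2$ for each clause. Require that the two literals of each variable sum to $1$, and that each clause satisfies
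\[
e_0+e_1+e_2=1,\qquad(\text{sum of its literals})+e_1+2e_2=3 .
\]
The solutions correspond bijectively to the satisfying assignments. Each solution has exactly $n_1+n_2$ ones.

Put $n=2n_1+3n_2+1$ and choose an integer $d_0\ge1$. Split the equations into $d_0$ blocks of at most $\lceil n/d_0\rceil$ equations. Combine each block into one equation, using its members as digits in base $7$. No left side exceeds $6$, so there are no carries and the solutions are unchanged.

Let $c_1\in\mathbb Z^{d_0}$ be the right side of the new system, and let $c_2,\dots,c_n$ be its negated columns. Then
\[
|c_i|<H:=d_0\,7^{\lceil n/d_0\rceil}.
\]
Let $Z_S=\sum_{i\in S}c_i$ and $\chi(S)=\mathbf 1_{[S\ne\emptyset,\ Z_S=0]}$. The columns are nonnegative and nonzero. So $\chi(S)=1$ exactly when $1\in S$ and $S\setminus\{1\}$ is a solution, and
\[
\phi_1(\chi)=\frac{\#\{\text{satisfying assignments}\}}{n\binom{n-1}{n_1+n_2}} .
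\]
Knowing $\phi_1(\chi)$ within $4^{-n}$ determines the numerator, which is \#P-hard to compute \cite{valiant}. In what follows, all training labels are $1$ and all games vanish at $\emptyset$.

\subsection{Proof of part (a)}
Let $\tilde c_i=c_i/(2H)$. For $0\le\zeta\le1/2$, take $x_i=(\zeta,\tilde c_i)$ in dimension $d=d_0+1$, with the loss $(x_i\cdot\psi-1)^2/2$ and $\lambda=1$. Let $\bar c$ and $Q$ be the means of $\tilde c_i$ and of $\tilde c_i\tilde c_i^{\top}$ over $S$. Writing $\psi_S=(\psi_1,\psi')$, the normal equations are
\[
(1+\zeta^2)\psi_1+\zeta\,\bar c\cdot\psi'=\zeta,\qquad
\zeta\psi_1\bar c+(\mathrm{Id}+Q)\psi'=\bar c .
\]
Eliminating $\psi'$ gives
\[
\psi_1=\frac{\zeta\,u(S)}{1+\zeta^2u(S)},\qquad u(S):=1-\bar c\cdot(\mathrm{Id}+Q)^{-1}\bar c\ \in[3/4,1].
\]

If $Z_S=0$, then $u(S)=1$. Otherwise $|\bar c|\ge1/(2nH)$, and $\|Q\|\le1/4$ gives $u(S)\le1-1/(5n^2H^2)$. With $k=20n^3H^2$, we get $|u^k-\chi|\le e^{-4n}$ on all subsets. By Eq.~\eqref{eq:stable},
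\[
|\phi_1(u^k)-\phi_1(\chi)|\le4^{-n}/3 .
\]

It remains to recover $\phi_1(u^k)$. Use the test point $(1,0,\dots,0)$, once with label $1$ and once with label $-1$. The two scores $-(\psi_1\mp1)^2$ differ by $4\psi_1$. So two Shapley values give, within $2^{-b}$,
\[
\Gamma(\zeta):=\phi_1\Bigl(\frac{\zeta u}{1+\zeta^2u}\Bigr)=\sum_{j\ge1}(-1)^{j-1}\phi_1(u^j)\,\zeta^{2j-1}.
\]
All coefficients of this series have modulus at most $1$. We need the coefficient of $\zeta^l$, where $l=2k-1$.

Take the $l$-th forward difference of $\Gamma$ at $0$ with step $h=4^{-n}/(20l^2)$, and divide it by $l!\,h^l$. The result is $\Gamma^{(l)}(\zeta^*)/l!$ for some $\zeta^*\in[0,lh]$. Its distance to the wanted coefficient is at most
\[
\sum_{j>l}\binom jl(lh)^{j-l}=(1-lh)^{-l-1}-1\le4l^2h\le4^{-n}/3 .
\]
Errors in the values of $\Gamma$ are amplified by at most $2^l/(l!\,h^l)\le2h^{-l}$. Hence $2(l+1)$ Shapley values with $b=(nH)^{\cO(1)}$ bits give $\phi_1(\chi)$ within $4^{-n}$. The remaining work is also $(nH)^{\cO(1)}$. We conclude with two choices of $d_0$.
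\begin{enumerate}
\item For $d_0=n$ we have $H=7n$. The reduction takes polynomial time, which proves \#P-hardness.
\item For fixed $d$, the number of calls, the precision $b$ and the remaining work are $\cO((n2^{n/d})^C)$, with an absolute constant $C$. An $\cO(2^{cn}b^{cd})$ algorithm would decide the formula in time $n^{\cO(d)}2^{(C/d+c+Cc)n}$. By ETH and the sparsification lemma \cite{ipz}, there is $c_0>0$ such that 3-SAT cannot be decided in time $\cO(2^{c_0n})$, where $n=2n_1+3n_2+1$. This is a contradiction for $c<c_0/(2+2C)$ and $d>2C/c_0$. \qed
\end{enumerate}

\subsection{Proof of parts (b) and (c)}
Take $d_0=1$. The $c_i$ are then integers of $\cO(n)$ bits, with $3\le c_1<H$ and $-H<c_i<0$ for $i\ge2$. Write $Z_S^{j}=Z_S+j\,\mathbf 1_{[1\in S]}$.

\paragraph{Support vector machine.}
For $j\in\{-1,0,1\}$, set
\[
\lambda=1-\frac{c_1+j}{2H},\qquad x_1=1,\qquad x_i=\lambda+\frac{c_i}{2H}\in(0,\lambda)\quad(i\ge2).
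\]
The loss is $\max(0,1-x_i\psi)$. The mean feature of $S$ is $\bar x=\lambda+Z_S^j/(2Hs)$. For $\psi<1$ the objective has derivative $\lambda\psi-\bar x$. For $\psi>1$ it is increasing, because point $1$ has zero loss and all other $x_i$ are below $\lambda$. So $\psi_S=\min(1,\bar x/\lambda)$.

At the test point $x=y=1$, the score is $\psi_S-1$. Multiplying it by $2H\lambda$ gives the game $G_j(S)=\min(0,Z_S^j)/s$. Since $Z_S$ is an integer,
\[
2G_0-G_1-G_{-1}=\chi/(n_1+n_2+1).
\]
Three Shapley values with $\cO(n)$ bits therefore determine $\phi_1(\chi)$.

\paragraph{Logistic regression.}
For $j=\pm1/2$, set $\lambda=1$, $x_1=(c_1+j)/H$ and $x_i=c_i/H$ for $i\ge2$. Every nonempty $S$ has $|Z_S^j|\ge1/2$. The objective has derivative $-Z_S^j/(2Hs)$ at $0$, and its second derivative lies in $[1,5/4]$. So $\psi_S$ has the sign of $Z_S^j$, and $|\psi_S|\ge1/(5nH)$.

At a test point $x>0$ with label $1$, the accuracy is $\mathbf 1_{[Z_S^j>0]}$. The difference of the two accuracy games is $\chi$, which completes part (b).

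For $x=20n^2H$, the likelihood is within $e^{-4n}$ of the accuracy on every subset. By Eq.~\eqref{eq:stable}, the difference of the two Shapley values is within $4e^{-4n}\le4^{-n}/2$ of $\phi_1(\chi)$. This proves part (c). The example after Definition~\ref{def:reg} shows that these instances are $\kappa$-regular with $\kappa=4x$. \qed

\section{Further Regular Models}\label{app:models}
A score bounded by $M>1$ on $\Omega$ is first divided by $M$, which costs $\lceil\log_2M\rceil$ extra bits.

\subsubsection{Softmax and ridge regression}
Let the features, and for ridge regression the targets, have norm at most $1$. In both models $|\nabla\ell_i(0)|\le1$. Take $\Lambda=2/\lambda$, $g_0=0$ and $g_i=(\nabla\ell_i(\Lambda\theta)+2\theta)/C$. Then (R2) holds with $\mu_S=2s/C$ once $\kappa\ge C/2$.

For ridge regression, (R1) holds with $C=3\Lambda+7$, and the score is bounded by $(3\Lambda+1)^2$. For softmax regression with $\kappa\ge4/\lambda$, all logits $\zeta_k$ have $|\Im\zeta_k|\le1$. Hence $|\sum_ke^{\zeta_k}|\ge\frac12\sum_k|e^{\zeta_k}|$, the likelihood is bounded by $2$, and $C=9$ suffices. Both models have $\kappa=\cO(1/\lambda)$.

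\subsubsection{Any convex analytic loss}
Fix $\lambda$, a compact set containing the data, and a loss and a score that are jointly real-analytic in the parameters and the data point. Assume that the loss is convex in the parameters and that (R3) holds. Let $G>0$ bound $|\nabla\ell_i(0)|$, and put $\Lambda=2G/\lambda$ and $g_i=(\nabla\ell_i(\Lambda\theta)+2G\theta)/C$. By compactness, these maps and the score extend, with a uniform bound, to a fixed complex neighborhood of the real ball of radius $2$. So (R1) and (R2) hold with $\mu_S=2Gs/C$, and with $C$ and $\kappa$ independent of $n$.

\subsubsection{Summed losses}
Some implementations omit the factor $1/s$ in Eq.~\eqref{eq:erm}. For logistic regression, take $\Lambda=2n/\lambda$, $g_0=\theta/3$ and $g_i=\nabla\ell_i(\Lambda\theta)/(6n)$. The model is regular with $\mu_S=1/3$ and $\kappa=\lceil4n/\lambda\rceil$. Softmax and ridge regression likewise have $\kappa=\cO(n/\lambda)$. For fixed $d$ and $\lambda$, Theorem~\ref{thm:alg} then gives time polynomial in $n$, $t$ and $b$, though not near-linear in $n$.

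\subsubsection{Small neural networks}
Convexity is not needed when training consists of a fixed number $k$ of full-batch gradient steps, with a fixed start $\psi_0$ and a fixed step size. Let the loss and the score be analytic as above, for instance those of a fixed $\tanh$ network. Let $U_i$ be one gradient step on $\ell_i$, so that $\psi_j=\frac1s\sum_{i\in S}U_i(\psi_{j-1})$.

Take the whole trajectory as the unknown, with $\psi_j=\Lambda_j\theta_j$ for $1\le j\le k$. Put $g_0=0$, and let the $j$-th block of $g_i$ be
\[
\bigl(\theta_j-U_i(\psi_{j-1})/\Lambda_j\bigr)/C .
\]
The only zero of $F_S$ is the rescaled trajectory. Choose $\Lambda_1,\dots,\Lambda_k$ in turn, so large that the map $\theta\mapsto(U_i(\psi_{j-1})/\Lambda_j)_j$ and its Jacobian have norm at most $1/4$ on the real unit ball. Then (R2) holds with $\mu_S=3s/(4C)$, and (R1) follows by compactness, with $C$ and $\kappa$ independent of $n$. Theorem~\ref{thm:alg} applies, with $d$ equal to $k$ times the number of weights.

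\end{document}
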